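# Spillover Effect Estimation under Networked Interference without Unconfoundedness, Proxies or External Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric methods for networked causal inference with latent confounders rely on proxies or external instruments. We show that spillover effects can be learned with neither. Treatments and potential outcomes are generated by independent latent sources within a bounded graph distance, and interference acts through the fraction of treated neighbors. The sources may have any dimension and may enter the outcome in any way. Our main tool is an exact identity that bounds the spillover dose-response function using the treatments of distant units. It needs no monotonicity, completeness or smoothness. On locally tree-like networks of degree $d$ with a homogeneous treatment mechanism, the bounds have width $O(1/(d\kappa^2))$, where $\kappa$ is an observable covariance between treatments. The order $1/d$ is optimal, and the width is exponentially small when no single neighbor dominates a treatment decision. We construct an estimator from one network of $n$ units. For first-order confounding and $\kappa$ bounded below, it attains the minimax rate $1/\min(d,\log n)$, and its rate in $n$ becomes polynomial without dominant neighbors. By contrast, even the sign of the main effect cannot be identified in this model.

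## I. Introduction

Whether a person benefits when her neighbors are treated is a basic question in epidemiology, economics and marketing. Consider the adoption of bed nets. A household whose neighbors use nets may have less malaria because nets protect the surrounding area. It may also have less malaria because those neighbors are wealthier and drain standing water. If wealth is unobserved, networked unconfoundedness [2] fails, and a regression on the neighbors' treatments cannot separate the two explanations.

Chen et al. [1] argue that the network itself carries the information needed to resolve this problem. They distinguish confounders that act on their own unit ($u^i$), on its neighbors ($u^n$), and on both ($u^c$). They then aim to recover all three from proxies, assuming an injective mixing function, additive noise and a conditional exponential family. This raises a prior question: **what does the network identify when there are no proxies and the confounders cannot be recovered?**

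The answer rests on the confounders that act on neighbors. Let $i-j-k-l$ be a path. The confounder of $k$ moves the treatment of $j$, but it does not directly reach the outcome of $i$. It is therefore a hidden instrument for $i$. The same confounder moves the treatment of $l$, so it leaves an observable trace.

An instrument of this kind would normally be of little use. Its effect on $j$ can have either sign, the outcome is nonseparable, and the exposure takes many values. We overcome these difficulties by using the fact that the exposure is a count. Our contributions are as follows.

- We prove an exact identity that gives explicit bounds on the spillover dose-response function on any graph (Theorem 1).
- We show that the bounds collapse as the degree grows, using only treatments and outcomes (Theorems 2 and 3). The limit is a population average, not an average over compliers.
- We show that the bounds are of optimal order, and that main effects cannot be identified in this way (Theorem 4).
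- We give a single-network estimator and determine the minimax rate for first-order confounding (Theorem 5).

## II. Related Works

**Causal Inference under Interference** commonly summarizes the neighbors' treatments by a count or a fraction [2], [3], [4]. These works assume randomization or unconfoundedness. We keep the summary and allow latent confounding.

**Causal Inference with Proxies** removes latent confounding through auxiliary measurements. Besides [1], Egami and Tchetgen Tchetgen [5] identify peer effects from two negative controls under bridge and completeness conditions. Without interference, Vollmer et al. [6] use one proxy whose error mechanism is known. Our argument has no step that inverts a measurement model. Our assumptions are not nested with those of [1], because we restrict the range of latent dependence.

**Instruments from the Network** originate with Bramoullé et al. [7] and De Giorgi et al. [8], who use the covariates of friends of friends in linear models. We owe to them the idea of looking two steps away. Rose [9] replaces covariates by covariance restrictions, again in a linear model. Tchuente [10] treats an additively separable nonparametric model under completeness. The DisIV method discussed in [1] learns latent instruments by disentanglement. Here the outcome is nonseparable, and no instrument is observed or recovered.

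**Instruments under Interference** have mostly been studied by extending the complier effects of Imbens and Angrist [11] under monotonicity [12], [13], [14], or through linear random coefficients [15]. Without interference, de Chaisemartin [16] tolerates defiers under a further restriction on their treatment effects. Our identity builds on the complier formula of Imbens and Rubin [17] and on the pivotal decomposition behind Russo's formula [18]. Integrating over an instrument's range is reminiscent of Lewbel's special regressor [19]. With one neighbor, our bounds reduce to Manski's [20]. To our knowledge, the cancellation of defiers across neighbors and the resulting identification without auxiliary variables are new.

## III. Notations, Assumptions, Estimands

The network is a fixed graph on $n$ units. Unit $v$ has neighbor set $\mathcal N_v$ and degree $d_v$, and $B_r(v)$ is the ball of radius $r$ around it. Its treatment is $T_v\in\{0,1\}$. Write $S_v=\sum_{w\in\mathcal N_v}T_w$, so that the neighborhood exposure is $Z_v=S_v/d_v$. Potential outcomes $Y_v(t,s)\in[0,1]$ are indexed by own treatment and by the count.

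**Assumption 1 (Consistency and Neighborhood Interference).** $Y_v=Y_v(T_v,S_v)$.

**Assumption 2 (Local Latent Confounding).** There are independent latent sources $\xi_v$, with values in standard Borel spaces, and a known integer $R\ge1$, such that $T_v$ and all $Y_v(t,s)$ are functions of $(\xi_w)_{w\in B_R(v)}$.

For $R=1$, the source $\xi_v$ collects $(u^i_v,u^c_v,u^n_v)$ and all noise terms of unit $v$. Larger $R$ allows latent homophily: if each unit's confounders are built from the sources within distance $r$, then $R=r+1$. Covariates $X_v$, when available, are functions of the sources in $B_{R-1}(v)$. We do not assume overlap.

Some limit on the range is unavoidable. If one source could reach every unit, it could encode the whole dataset, and every data law would be compatible with no spillover.

Fix a focal unit $i$ with $d=d_i\ge 1$. Write $S,Z,Y$ for $S_i,Z_i,Y_i$, and let $H=(\xi_w)_{w\in B_R(i)}$.

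**Definition 1 (Spillover Dose-Response Function).** For an observed function $\varphi\in[0,1]$ of $H$, let
$$\theta(s)=\mathbb E[\varphi\,Y_i(T_i,s)].$$

With $\varphi=1$, the difference $\theta(s)-\theta(s')$ is the average effect of changing the exposure while own treatment is left as it is. With $\varphi=\mathbf 1\{T_i=t\}$, the ratio $\theta(s)/\mathbb E\varphi$ equals $\mathbb E[Y_i(t,s)\mid T_i=t]$. Letting $\varphi$ depend on the covariates of $i$ and its neighbors gives conditional spillover effects. The *identified set* of a quantity consists of its values in all models that satisfy the assumptions and generate the same law of the data.

Some results use a further assumption, which does not restrict the outcomes.

**Assumption 3 (Homogeneous Treatment Mechanism).** The graph is $d$-regular with $d\ge3$ and girth at least $6R+3$. The sources are identically distributed. All $T_v$ are given by one function of the sources in $B_R(v)$, invariant under automorphisms of this rooted tree.

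For $R=1$, invariance means that a unit treats its neighbors symmetrically.

**Definition 2 (Confounding Strength).** Under Assumption 3, let $p=\mathbb E T_v$ and
$$\kappa=(d-1)^R\operatorname{Cov}(T_v,T_l),\qquad \operatorname{dist}(v,l)=2R.$$

Appendix B shows that $0\le\kappa\le1/4$. Up to a factor $(d-1)/d$, it is the variance of $T_v$ explained additively by the sources at distance $R$. For $R=1$, it measures the influence of $u^c$ and $u^n$ on the neighbors' treatments.

## IV. Confounders of Neighbors Enable Spillover Effect Identification

We first describe the observable traces of the hidden instruments.

**Definition 3 (Signals).** A finite family $W=(W_k)_{k\in K}$ of observed, finite-valued variables is a family of *signals* for $i$ if the following hold.

1. Each $W_k$ is a function of the sources in a set $D_k$, and these sets are pairwise disjoint.
2. Each $k$ has a *gate* $j(k)\in\mathcal N_i$ such that $D_k$ is disjoint from $B_R(i)$ and from $B_R(j)$ for every $j\in\mathcal N_i\setminus\{j(k)\}$.

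*Treatment signals.* Suppose the girth is at least $6R+3$, and root the surrounding tree at $i$. Let $K$ be the set of units at distance $R+1$, and let $j(k)$ be the ancestor of $k$ in $\mathcal N_i$. Let $M_k$ be the treated fraction among the descendants of $k$ at distance $R$ from $k$, or zero if there are none. Then $W_k=M_k$ defines signals, with $D_k$ consisting of $k$ and its descendants within distance $2R$. For $R=1$, these signals are averages of treatments at distance three from $i$.

*Covariate signals.* For $R=1$ on any graph, let $k$ range over the second neighbors that have exactly one mutual neighbor with $i$. Any finite-valued function of $X_k$ is a signal.

**Theorem 1 (Crossing identity).** *Suppose Assumptions 1 and 2 hold, and let $W$ be a family of signals indexed by $K=\{1,\dots,|K|\}$. Take $w^-,w^+$ in its support. Let $w^{(k)}$ agree with $w^+$ in the first $k$ coordinates and with $w^-$ in the others. Define the observable quantities*
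$$O_k(w)=\mathbb E[\varphi Y\,T_{j(k)}\mathbf 1\{S=s\}\mid W=w],$$
$$\Gamma_s=\mathbb E[\varphi Y\mathbf 1\{S=s\}\mid W=w^-]+\sum_{k\in K}\big\{O_k(w^{(k)})-O_k(w^{(k-1)})\big\}.$$
*Then, with $A=\varphi Y_i(T_i,s)$,*
$$\theta(s)-\Gamma_s=\mathbb E[A\mathbf 1\{S<s\}\mid W=w^+]+\mathbb E[A\mathbf 1\{S>s\}\mid W=w^-].\tag{1}$$
*In particular, choosing $w^+$ and $w^-$ to attain the minima below gives*
$$\Gamma_s\le\theta(s)\le\Gamma_s+\varepsilon_s,\qquad \varepsilon_s=\min_w\mathbb P(S<s\mid W=w)+\min_w\mathbb P(S>s\mid W=w).\tag{2}$$

Appendix A contains the proof.

**Interpretation of the identity.** Hold $H$ fixed and change the signals one at a time. Each change can alter only one neighbor's treatment, so $S$ moves in steps of size at most one. A walk that starts below $s$ and ends above it crosses from $s-1$ to $s$ exactly once more than it crosses back. The differences of $O_k$ count these crossings with their signs, at the moment when $Y_i(T_i,s)$ is observed. The unit therefore receives net weight one, however many of its neighbors are defiers.

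Thus the signals need only push the count past $s$. They do not have to determine any single treatment. Our main identification result shows that they do so when the degree is large.

**Theorem 2 (Identification from treatments and outcomes).** *Suppose Assumptions 1–3 hold, $\kappa>0$, and treatment signals are used. For every $s$ with $|s/d-p|\le\kappa/4$,*
$$\varepsilon_s\le\frac{256}{d\kappa^2}.$$
*Hence, whenever $d\kappa^2\to\infty$, the identified set of $\theta(s)$ shrinks to a point uniformly over this range of exposures and over all outcome mechanisms.*

Appendix B contains the proof.

**Discussion on assumptions.** The relevance condition involves a single observable covariance. No completeness condition appears, because the same function of $\xi_k$ gives its first-order effect on the gate and on the signal. Their covariance is therefore a variance and cannot vanish through cancellation. The exposure has standard deviation $O(d^{-1/2})$, so the stated range contains it with probability $1-O(1/(d\kappa^2))$.

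For $R=1$, we can also handle unequal degrees, short cycles and unit-specific mechanisms. For $j,j'\in\mathcal N_i$, set $\chi_{jj'}=1$ if they are equal or adjacent, and $\chi_{jj'}=|\mathcal N_j\cap\mathcal N_{j'}|/\sqrt{d_jd_{j'}}$ otherwise. Let $\chi=d^{-2}\sum_{j,j'}\chi_{jj'}$. If no triangle or four-cycle passes through $i$, then $\chi\le2/\min_{v\in B_1(i)}d_v$.

**Theorem 3 (General graphs).** *Suppose Assumptions 1 and 2 hold with $R=1$ and identically distributed sources. Suppose each $T_j$, $j\in\mathcal N_i$, is symmetric in its neighbors' sources. Let the signals be indexed by second neighbors $k$ of $i$, with $D_k\cap B_2(i)=\{k\}$. Take weights $\ell_k^\pm(W_k)\ge\lambda>0$ with mean one, and put $z^\pm=\mathbb E[Z\prod_k\ell_k^\pm]$. If $z^-+\eta\le s/d\le z^+-\eta$ for some $\eta>0$, then:*

*(a) $\varepsilon_s\le\chi/(2\lambda\eta^2)$.*

*(b) Suppose also that no triangle or four-cycle passes through $i$, and that changing $\xi_i$ changes each $\mathbb P(T_j=1\mid\xi_{\mathcal N_j})$ by at most $\eta/2$. Then $\varepsilon_s\le2e^{-d\eta^2/2}$.*

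Appendix C contains the proof. The next theorem marks the limits of this approach.

**Theorem 4 (Limits of identification).** *Suppose Assumptions 1 and 2 hold and $\varphi=1$.*

*(a) In every model and for every $s$, the identified set of the main effect $\mathbb E[Y_i(1,s)-Y_i(0,s)]$ contains an interval of length one that includes zero.*

*(b) If each $T_v$ depends only on $\xi_v$, the identified set of $\theta(s)$ is the assumption-free interval of length $\mathbb P(S\ne s)$.*

*(c) On every graph allowed by Assumption 3 with $R=1$, there is a model with $\kappa\ge1/12$ in which the identified set of $\theta(s)$ has length at least $1/d$ for every $s<d$.*

*(d) Let $R=1$, and let every second neighbor of $i$ have one mutual neighbor with $i$. Let the covariates be binary and nondegenerate. Suppose each $T_j$ is a function of $(\xi_j,X_{\mathcal N_j})$ that is nondecreasing in $X_{\mathcal N_j}$. Then (2), with all covariate signals, is exactly the identified set.*

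Appendix D contains the proof.

Part (a) shows that main effects require additional information, such as the proxies of [1]. Part (b) shows that confounding across units is what makes identification possible. By (c), the order $1/d$ in Theorem 2 cannot be improved. By (d), knowing that there are no defiers would not narrow the bounds in that setting.

## V. Methodology

The quantity $\Gamma_s$ conditions on rare signal values. To estimate $\theta(s)$ from one network, we replace conditioning by mild reweighting. Assumptions 1–3 are in force throughout this section.

### A. Weight Construction

Choose $N\ge2$ pairs of units whose $2N$ balls of radius $3R+1$ are disjoint. A greedy selection allows $N=\lfloor n/(2d^{6R+3})\rfloor$. In each pair $(i,i')$, the first unit is focal and the second supplies centering. Match their treatment signals by a fixed bijection $k\mapsto k'$, and define
$$\Delta_k=M_k-M_{k'},\qquad L_b=\prod_{k\in K}(1+b\Delta_k).$$
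Put $m=\min(d,\log N)$ and $\beta=\sqrt{m/d}/(R+1)$, so that $\beta\le1/2$. The weight of the focal unit is
$$\omega=\mathbf 1\{S=s\}\left[L_{-\beta}+\int_{-\beta}^{\beta}L_b\sum_{k\in K}\frac{T_{j(k)}\Delta_k}{1+b\Delta_k}\,db\right].\tag{3}$$

### B. Outcome Estimator

Let $\hat\theta(s)$ be the average of $\omega\varphi Y$ over the focal units, truncated to $[0,1]$. It requires no fitted model and no knowledge of $p$ or $\kappa$. Its target $\bar\theta(s)$ is the average of $\theta(s)$ over the focal units. This is simply $\theta(s)$ when the outcome mechanism is shared.

**Theorem 5 (Estimation from one network).** *Suppose $\kappa>0$.*

*(a) If $|s/d-p|\le\beta\kappa/4$, then*
$$\mathbb E|\hat\theta(s)-\bar\theta(s)|\le\frac{16(R+1)^2}{\kappa^2\min(d,\log N)}+\frac{3d^{R+1}}{N^{1/4}}.$$

*(b) Suppose in addition that $R=1$, and that changing one neighbor's source changes $\mathbb P(T_v=1\mid\xi_{\mathcal N_v})$ by at most $B/\sqrt d$, where $B\le\kappa\sqrt m/8$. Then the first term can be replaced by $2\max(e^{-\kappa^2d/32},N^{-\kappa^2/32})$.*

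*(c) Let $R=1$, $\varphi=1$ and $n\ge d^{20}$. Over all models with $\kappa\ge1/12$ and all $s$ with $|s-dp|\le1$, the minimax absolute risk is of order $1/\min(d,\log n)$, with universal constants. The estimator $\hat\theta$ with the greedy value of $N$ attains this order.*

Appendix E contains the proof. The logarithm in (c) comes from rare units that shift all their neighbors' treatments, so that a typical exposure is never seen for them. Part (b) excludes such units.

## VI. Examples

We examine two designs analytically, on graphs satisfying Assumption 3. In both, the outcomes are arbitrary subject to Assumptions 1 and 2.

### A. Latent Homophily

Let the sources be standard Gaussian, and set
$$U_v=\xi_v+d^{-1/2}\sum_{w\in\mathcal N_v}\xi_w,\qquad T_v=\mathbf 1\Big\{U_v+d^{-1/2}\sum_{w\in\mathcal N_v}U_w>0\Big\}.$$
Neighbors have correlated confounders, and $R=2$. The treatment index has variance $9-1/d$ and covariance $d^{-2}$ at distance four. Hence
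$$\kappa=\frac{(d-1)^2}{2\pi}\arcsin\frac1{9d^2-d}\longrightarrow\frac1{18\pi}.$$
Theorem 2 gives width $O(1/d)$ on a fixed interval of exposures around $1/2$. Theorem 5 gives consistency when $d\to\infty$ and $N/d^{12}\to\infty$.

### B. Averaged Confounders

The simulations in [1] average the neighbors' confounders. A smooth analogue has $R=1$, $\xi_v=(U_v,V_v)$ with $V_v$ uniform on $[0,1]$ and independent of $U_v$, and
$$T_v=\mathbf 1\Big\{V_v\le\sigma\Big(\alpha(U_v)+d^{-1}\sum_{w\in\mathcal N_v}\gamma(U_w)\Big)\Big\}.$$
Here $\sigma$ is logistic, $\alpha$ and $\gamma$ are bounded, and $\gamma(U)$ is centered and nondegenerate. Let $p_\infty=\mathbb E\sigma(\alpha(U))$ and $c_0=\mathbb E\sigma'(\alpha(U))>0$. Taylor expansion gives, for adjacent $l$ and $k$,
$$\mathbb P(T_l=1\mid\xi_k)=p+c_0\gamma(U_k)/d+o(1/d)$$
uniformly, with $p\to p_\infty$. Thus $\kappa\asymp1/d$, and Theorems 2 and 5 are uninformative.

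Theorem 3 still applies. Given $\xi_k$, the treatments of the $d-1$ children of $k$ are independent. Conditioning on $M_k=1$ therefore tilts the law of $U_k$ by a factor tending to a multiple of $e^{c_0\gamma/p_\infty}$. Conditioning on $M_k=0$ gives $e^{-c_0\gamma/(1-p_\infty)}$ instead. Take
$$\ell_k^+=\frac12+\frac{\mathbf 1\{M_k=1\}}{2\mathbb P(M_k=1)},\qquad \ell_k^-=\frac12+\frac{\mathbf 1\{M_k=0\}}{2\mathbb P(M_k=0)}.$$
The reweighted means of $\gamma(U_k)$ have limits $\gamma_+>0>\gamma_-$. By the law of large numbers, $z^\pm\to\mathbb E\sigma(\alpha(U)+\gamma_\pm)$. One neighbor has influence $O(1/d)$, so Theorem 3(b) gives width at most $2e^{-cd}$ on compact intervals between these limits.

Conversely, with probability at least $e^{-Cd}$, every neighbor $j$ has $V_j>\sigma(\|\alpha\|_\infty+\|\gamma\|_\infty)$, which forces $S=0$. By the argument of Appendix D, the identified set for $\varphi=1$ and $s\ge1$ has at least this length. Its length on those intervals is therefore $e^{-\Theta(d)}$.

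## VII. Conclusion

We have shown that a network can identify spillover effects without revealing its confounders. Confounders that act on neighbors provide instruments, distant treatments provide their traces, and the count structure of the exposure removes the need for monotonicity. At a fixed degree the result is an interval, and point identification is reached in the high-degree limit. The exposure mapping and the confounding radius must be specified correctly. Our estimation guarantee covers regular graphs of large girth and has conservative constants. Extending it to strongly clustered networks remains open.

## Appendix A: Proof of Theorem 1

By Definition 3, each $W_k$ is independent of $(H,\,S-T_{j(k)},\,W_{-k})$. In particular, the support of $W$ is a product set, and $W$ is independent of $H$. For every $j\in\mathcal N_i$,
$$\mathbf 1\{S\ge s\}=\mathbf 1\{S-T_j\ge s\}+T_j\mathbf 1\{S=s\}.\tag{4}$$

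The variable $A$ is a function of $H$, and $A=\varphi Y$ on $\{S=s\}$. Put $G(w)=\mathbb E[A\mathbf 1\{S\ge s\}\mid W=w]$, and apply (4) with $j=j(k)$. The first term contributes a function of $w$ that does not depend on $w_k$. The second contributes $O_k(w)$. Therefore
$$G(w^{(k)})-G(w^{(k-1)})=O_k(w^{(k)})-O_k(w^{(k-1)}).$$
Summing over $k$ gives
$$\Gamma_s=\mathbb E[A\mathbf 1\{S\ge s\}\mid W=w^+]-\mathbb E[A\mathbf 1\{S>s\}\mid W=w^-].$$
Since $\mathbb E[A\mid W=w^+]=\theta(s)$, this is (1). The bounds (2) follow from $0\le A\le1$. ∎

## Appendix B: Proof of Theorem 2

We use the following theorem of Backhausz, Szegedy and Virág [21]. Let square-integrable variables $F_v$ on the $d$-regular tree be obtained from i.i.d. labels by a common automorphism-invariant rule. Then, at distance $r$,
$$|\operatorname{Corr}(F_v,F_w)|\le(r+1-2r/d)(d-1)^{-r/2}\le(r+1)(d-1)^{-r/2}.\tag{5}$$
Whenever we apply (5), the two balls involved lie in a tree, by the girth condition.

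For $\operatorname{dist}(v,k)=R$, define $h(\xi_k)=\mathbb E[T_v\mid\xi_k]-p$. By invariance, $h$ does not depend on the pair. Two balls of radius $R$ whose centers are at distance $2R$ share only the midpoint. Hence
$$\kappa=(d-1)^R\,\mathbb Eh^2.$$
The sphere of radius $R$ has at least $(d-1)^R$ points. Bessel's inequality gives $\kappa\le\operatorname{Var}T_v\le1/4$.

For $|b|\le1/2$, let $\mathbb P_b$ have density $\prod_{k\in K}(1+b(M_k-p))$ with respect to $\mathbb P$.

**Lemma 1.** *$|\mathbb E_bZ-p-b\kappa|\le b^2\kappa/2$ and $\operatorname{Var}_bZ\le2/d$.*

*Proof.* The sets $D_k$ are disjoint, $D_k\cap B_{R+1}(i)=\{k\}$, and $\mathbb E[M_k-p\mid\xi_k]=h(\xi_k)$. Under $\mathbb P_b$, the sources in $B_{R+1}(i)$ therefore remain independent. The law of $\xi_k$, for $k\in K$, is multiplied by $1+bh$, and the law of $H$ is unchanged.

Let $K_j=\{k:j(k)=j\}$, which has $(d-1)^R$ elements. Put $\Lambda_j=\prod_{k\in K_j}(1+bh(\xi_k))$ and $x=b^2\kappa\le1/16$. Then $\mathbb E\Lambda_j^2=(1+b^2\mathbb Eh^2)^{|K_j|}\le e^x$. Write
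$$\Lambda_j=1+b\sum_{k\in K_j}h(\xi_k)+\rho_j.$$
By orthogonality, $\mathbb E\rho_j=0$ and $\mathbb E\rho_j^2\le e^x-1-x\le x^2$. Thus
$$\mathbb E_bT_j=\mathbb E[T_j\Lambda_j]=p+b\kappa+\mathbb E[(T_j-p)\rho_j].$$
The last term is at most $x/2$ in absolute value, which proves the first claim.

Given $H$, the variable $T_j$ depends only on $\xi_{K_j}$. The neighbors' treatments are thus conditionally independent under $\mathbb P_b$, and $\operatorname{Var}_b(Z\mid H)\le1/(4d)$. Moreover,
$$\mathbb E_b[Z\mid H]-\tfrac12=\mathbb E\Big[d^{-1}\sum_j(T_j-\tfrac12)\Lambda_j\;\Big|\;H\Big].\tag{6}$$

Let $\Lambda_j'$ be the product of $1+bh(\xi_k)$ over the remaining $(d-1)^{R-1}$ points at distance $R$ from $j$. It is independent of $\Lambda_j$. The variable $F_j=(T_j-\tfrac12)\Lambda_j\Lambda_j'$ is given by an invariant rule, and $\mathbb EF_j^2\le e^{xd/(d-1)}/4\le1.1/4$. By (5) at distance two,
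$$\operatorname{Var}\Big(d^{-1}\sum_jF_j\Big)\le\frac{4\operatorname{Var}F_j}{d}\le\frac{1.1}{d}.$$
Also,
$$\mathbb E\big(F_j-(T_j-\tfrac12)\Lambda_j\big)^2\le\tfrac14e^x\big(e^{x/(d-1)}-1\big)\le\frac{0.03}{d}.$$
Conditional expectation contracts variance, so (6) has variance at most $(\sqrt{1.1}+\sqrt{0.03})^2/d\le1.5/d$. Adding $1/(4d)$ proves the second claim. ∎

For $0<\beta\le1/2$, the lemma gives $\mathbb E_\beta Z\ge p+3\beta\kappa/4$ and $\mathbb E_{-\beta}Z\le p-3\beta\kappa/4$. If $\eta=3\beta\kappa/4-|s/d-p|>0$, Chebyshev's inequality yields
$$\mathbb P_\beta(S<s)+\mathbb P_{-\beta}(S>s)\le\frac4{d\eta^2}.\tag{7}$$
The density of $\mathbb P_b$ is a function of $W$. The two probabilities in (7) are therefore averages of the conditional probabilities in (2), and their sum is at least $\varepsilon_s$. Taking $\beta=1/2$ gives $\eta\ge\kappa/8$ and proves the theorem. ∎

## Appendix C: Proof of Theorem 3

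Work under either reweighted law, with density $\prod_k\ell_k^\pm$, and let $\mu$ be the original law of a source. The sources in $B_2(i)$ remain independent. Those outside $K$ keep the law $\mu$, and those in $K$ have laws at least $\lambda\mu$. As in Appendix B, it suffices to bound the two reweighted tail probabilities.

We use a standard consequence of the Hoeffding decomposition. If $g$ is a symmetric function of $a'$ i.i.d. variables, its conditional expectation given $a$ of them has variance at most $(a/a')\operatorname{Var}g$. Indeed, the components of each order $r\ge1$ have equal norms, and the fraction retained is $\binom ar/\binom{a'}r\le a/a'$.

*(a)* Take distinct nonadjacent $j,j'\in\mathcal N_i$, and put $C=\mathcal N_j\cap\mathcal N_{j'}$. This set contains $i$, and it is disjoint from $K$ by Definition 3. By independence,
$$\operatorname{Cov}(T_j,T_{j'})=\operatorname{Cov}\big(\mathbb E[T_j\mid\xi_C],\,\mathbb E[T_{j'}\mid\xi_C]\big).$$

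Generate each source in $\mathcal N_j\setminus C$ by drawing from $\mu$ with probability $\lambda$, and from a residual law otherwise. Let $J$ be the set drawn from $\mu$. Condition on $J$, on $\xi_j$ and on the residual draws, all of which are independent of $\xi_C$. Then $T_j$ is a symmetric function of $|C|+|J|$ i.i.d. variables. The fact above and Jensen's inequality give
$$\operatorname{Var}\,\mathbb E[T_j\mid\xi_C]\le\mathbb E\frac{|C|}{4(|C|+|J|)}\le\mathbb E\frac{|C|}{4(1+\operatorname{Bin}(d_j-1,\lambda))}\le\frac{|C|}{4\lambda d_j}.$$
Hence $|\operatorname{Cov}(T_j,T_{j'})|\le\chi_{jj'}/(4\lambda)$. The same bound is trivial for equal or adjacent pairs. Thus $\operatorname{Var}Z\le\chi/(4\lambda)$, and Chebyshev's inequality applied to both tails proves (a).

*(b)* The sets $B_1(j)\setminus\{i\}$ are now disjoint, so the $T_j$ are independent given $\xi_i$. The influence bound gives $|\mathbb E[Z\mid\xi_i]-z^\pm|\le\eta/2$. By Hoeffding's inequality, each tail is at most $e^{-2d(\eta/2)^2}$. ∎

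## Appendix D: Proof of Theorem 4

Suppose $E$ is an event determined by $H$ on which $(T_i,S)\ne(t,s)$ almost surely. We may replace $Y_i(t,s)$ on $E$ by any constant in $[0,1]$. This preserves the assumptions and all observed data.

*(a)* The treatment $T_i$ is a function of $H$. Modify $Y_i(t,s)$ on $\{T_i\ne t\}$ for both values of $t$. With $a_t=\mathbb E[Y_i(t,s)\mathbf 1\{T_i=t\}]$, the main effect ranges over
$$[\,a_1-a_0-\mathbb P(T_i=1),\ a_1-a_0+\mathbb P(T_i=0)\,].$$
This interval has length one. It contains zero because $0\le a_t\le\mathbb P(T_i=t)$.

*(b)* Here $S$ is a function of $H$. Take $E=\{S\ne s\}$.

*(c)* We describe a family that is also used in Appendix E. For an integer $1\le r\le d/2$, let $q=r/d$, let $\xi_v\sim\operatorname{Bernoulli}(q)$, and set
$$T_v=\mathbf 1\Big\{\sum_{w\in\mathcal N_v}\xi_w\ge r\Big\}.\tag{8}$$
Then $h(1)=(1-q)\delta$ and $h(0)=-q\delta$, where
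$$\delta=\mathbb P(\operatorname{Bin}(d-1,q)=r-1)=\mathbb P(\operatorname{Bin}(d,q)=r)\ge\big(8r(1-q)\big)^{-1/2}.$$
The last inequality is the standard binomial estimate [22, Lemma 4.7.1]. Consequently,
$$\kappa=(d-1)q(1-q)\delta^2\ge\frac{d-1}{8d}\ge\frac1{12},\qquad h(1)\ge\frac1{4\sqrt r}.\tag{9}$$
For $r=1$, the event $E=\{\xi_i=1\}$ has probability $1/d$ and forces $S=d$. This proves (c).

*(d)* The count is a function $S(H,W)$ that is nondecreasing in $W$. The minima in (2) are attained at $w^+=\mathbf 1$ and $w^-=\mathbf 0$. Let $E$ be the disjoint union of $\{S(H,\mathbf 1)<s\}$ and $\{S(H,\mathbf 0)>s\}$. Then $\mathbb P(E)=\varepsilon_s$, and $S\ne s$ on $E$. By (1), $\theta(s)=\Gamma_s+\mathbb E[A\mathbf 1_E]$. Modifying $A$ on $E$ attains every value in (2). ∎

## Appendix E: Proof of Theorem 5

*(a)* The $\Delta_k$ are centered. Given the sources in $B_{R+1}(i)$, they are independent with means $h(\xi_k)$. Reweighting by $L_b$ therefore gives these sources the same law as $\mathbb P_b$.

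Each $\Delta_k$ is independent of $(H,S-T_{j(k)},\Delta_{-k})$. Differentiating $L_b$ and applying (4), we obtain
$$\frac{d}{db}\,\mathbb E[L_b\mathbf 1\{S\ge s\}\mid H]=\mathbb E\Big[\mathbf 1\{S=s\}L_b\sum_k\frac{T_{j(k)}\Delta_k}{1+b\Delta_k}\;\Big|\;H\Big].$$
The terms containing $\mathbf 1\{S-T_{j(k)}\ge s\}$ vanish because $\mathbb E\Delta_k=0$. Integrating over $b$ gives
$$\mathbb E[\omega\mid H]=1-\mathbb P_\beta(S<s\mid H)-\mathbb P_{-\beta}(S>s\mid H).$$
Since $\omega\varphi Y=\omega A$, the absolute bias is at most the left side of (7). Here $\eta\ge\beta\kappa/2$, so the bias is at most $16/(d\beta^2\kappa^2)=16(R+1)^2/(\kappa^2m)$.

For the variance, consider the $(d-1)^R$ units averaged in $M_k$. Each has at most $(d-1)^r$ of them at distance $2r$, for $0\le r\le R$. By (5),
$$\operatorname{Var}M_k\le\frac{\sum_{r=0}^R(2r+1)}{4(d-1)^R}=\frac{(R+1)^2}{4(d-1)^R}.$$
As $|K|=d(d-1)^R$, it follows for $|b|\le\beta$ that
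$$\mathbb EL_b^2=\prod_k(1+2b^2\operatorname{Var}M_k)\le e^{\beta^2d(R+1)^2/2}=e^{m/2}\le N^{1/2}.$$
We also have $|\Delta_k/(1+b\Delta_k)|\le2$. Minkowski's inequality applied to (3) gives
$$\|\omega\|_2\le(1+4\beta|K|)N^{1/4}\le3d^{R+1}N^{1/4}.$$
The $N$ summands are independent, and truncation cannot increase the error. This proves (a).

*(b)* Take $\eta=\beta\kappa/2=\kappa\sqrt{m/d}/4$. The hypothesis gives $B/\sqrt d\le\eta/2$. The Hoeffding argument in Appendix C bounds the left side of (7) by $2e^{-d\eta^2/2}=2e^{-\kappa^2m/32}$.

*(c) Upper bound.* The greedy choice gives $N\ge n/(3d^9)\ge n^{11/20}/3$. Hence $\log N\ge\frac12\log n$ and $d^2N^{-1/4}=O(n^{-3/80})$. If $1/d\le\beta\kappa/4$, part (a) applies and gives the claimed order. Otherwise $\kappa^2md<64$, so the first term in (a) exceeds one and the bound holds trivially.

*Lower bound.* Use (8) with $r=\lceil d/(32\log n)\rceil$, and let $s=\lfloor dp\rfloor<d$. Then
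$$\frac12\ge q\ge\frac1{32\min(d,\log n)}.$$
We claim that $\mathbb P(S=s\mid\xi_i=1)\le n^{-2}$. If $r=1$, this probability is zero. If $r\ge2$, then $q\le1/(16\log n)$. Given $\xi_i=1$, the neighbors' treatments are independent with mean $p+h(1)$. By (9) and Hoeffding's inequality,
$$\mathbb P(S=s\mid\xi_i=1)\le e^{-2dh(1)^2}\le e^{-1/(8q)}\le n^{-2}.$$

Now compare the outcome mechanisms $Y_v(t,s')=0$ and $Y_v(t,s')=\xi_v\mathbf 1\{s'=s\}$. Their targets are $0$ and $q$. By a union bound, the two datasets coincide with probability at least $1-1/n$. Every estimator therefore has risk at least
$$\frac q2\Big(1-\frac1n\Big)\ge\frac1{128\min(d,\log n)}$$
in one of the two models. ∎
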